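# Mechanics from One Video: Identifiability of Generic Conservative Systems from a Single Quasi-Periodic Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder trained to obey a law of motion can fit a video exactly while learning the wrong coordinates and the wrong law. Existing guarantees exclude this for scalar systems by requiring three velocities at each position, which a single undamped motion never supplies. We prove that the ambiguity generically disappears once there are two degrees of freedom. For a generic smooth potential in any dimension $d\ge2$, every quasi-periodic trajectory that fills a $d$-torus determines the Cartesian coordinates and the potential, up to a similarity, on the whole region it sweeps. The encoder and the learned potential may be arbitrary smooth functions, and the latent dimension is arbitrary. If a position-dependent mass matrix is also unknown, a typical small oscillation determines it away from the edges of the motion when $d\ge3$, but not when $d=2$. We also prove a polynomial error bound for finite, noisy, lightly damped clips that includes the error of the learned encoder.

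## 1. Introduction

Encoder-only methods learn physics from video by mapping each frame to a latent position and requiring the latent path to satisfy a differential equation (Castañeda Garcia et al., 2025). Because coordinates and law are learned together, a small residual does not show that either is correct.

Wang et al. (2026a) gave an identifiability theory for scalar linear oscillators. At a fixed position, the latent residual is a quadratic polynomial in the velocity. Three distinct velocities force its coefficients to vanish, so the encoder is affine. They showed that one underdamped trajectory supplies these velocities and one undamped trajectory does not. They left coupled and nonlinear systems open.

For conservative mechanics, this pointwise argument fails in every dimension. All velocities of one trajectory at a given position lie on an energy ellipsoid, so a nonzero quadratic vanishes on them. Regular motion gives even less. A typical small oscillation is quasi-periodic and has only finitely many limiting velocities at almost every position. We therefore ask:

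> *Can one video of a regular, undamped motion determine both the physical coordinates and an unknown nonlinear law?*

For generic potentials, it can. The velocities at neighbouring positions are linked by the equations of motion, so a wrong fit must solve an overdetermined system of partial differential equations. We show that this is possible only if the true potential satisfies one fixed algebraic differential equation. For a generic potential, two directions of travel per position suffice in every dimension. A parity argument shows that every quasi-periodic $d$-torus supplies two directions when $d\ge2$.

**Contributions.** We prove the following.

1. Coordinates and potential are generically identifiable from one quasi-periodic trajectory, with no parametric model and no injectivity assumption on the encoder (Thms. 4.2 and 4.5).
2. An unknown mass matrix is generically identifiable where the velocities span and include three directions. For small oscillations this gives a threshold between two and three degrees of freedom (Thm. 4.3, Cor. 4.6, Thm. 4.7).
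3. On a finite clip, the error in both the encoder and the potential is bounded by a power of the training loss plus sampling, noise and damping terms (Thm. 4.9).

## 2. Related Work

**Identifiability of physics from video.** Wang et al. (2026b) extend the three-slope theorem to nonlinear scalar laws and study calibration. Both that paper and Wang et al. (2026a) use a scalar state and eliminate coefficients at one position at a time. We adopt their observation model, centered residual and variance floor. González Laiz et al. (2025) obtain affine identifiability for dynamics driven by noise. Li et al. (2026) recover a deterministic port-Hamiltonian state up to a diffeomorphism.

**Mechanical laws from one trajectory.** Lagrangian and Hamiltonian networks learn energies from states or images (Lutter et al., 2019; Greydanus et al., 2019). Shumaylov et al. (2025) show that a system with an analytic first integral is never determined, among all analytic vector fields, by one observed trajectory. They also note that structural priors can restore uniqueness. Rudnev and Ten (2005) recover an analytic potential on certain surfaces from one high-energy trajectory, with known coordinates and metric. In our problem the coordinates are unknown, and the metric may be unknown too.

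**Geometric rigidity and differential algebra.** Weyl (1921) showed that the conformal and projective structures of a metric determine it up to scale. Matveev (2012) proved generic rigidity results from the projective structure alone. These results use geodesics in all directions, whereas a torus supplies finitely many. Differential elimination is a standard tool for parameter identifiability (Ljung and Glad, 1994). Our proof uses the module of Kähler differentials (Johnson, 1969) to show that an elimination produces a nonzero relation without carrying it out.

## 3. Problem setting

**Mechanical model.** Let $\Omega\subset\mathbb R^d$ be open and connected. The system has Lagrangian $\frac12g(v,v)-V$. The mass matrix $g(z)$ is real-analytic and positive definite, and $V\in C^\infty(\Omega)$. A *motion* is a solution of the Euler–Lagrange equations.

We film one motion $z(t)$, $t\ge0$, and assume that
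$$\Lambda=\overline{\{(z(t),z'(t)):t\ge0\}}$$
is a compact subset of $\Omega\times\mathbb R^d$. Write $\pi(z,v)=z$. The *swept region* is $\mathcal R=\pi(\Lambda)$, and the set of velocities at $z$ is $\Lambda_z=\{v:(z,v)\in\Lambda\}$.

**Video and encoder.** We use a smooth version of the state consistency assumption of Wang et al. (2026a). The encoded frame is $\hat z(t)=f(z(t))$ for some $f\in C^\infty(\Omega,\mathbb R^n)$, the composition of the renderer and the encoder. We assume nothing about the rank of $f$.

**Definition 3.1 (Fit).** A *fit* is such a map $f$, together with a smooth mass matrix $\hat g$ and a smooth potential $\hat V$ on $\mathbb R^n$, for which $\hat z(t)$ is a motion of $(\hat g,\hat V)$. Its pullback is
$$h=Df^\top\hat g(f)\,Df,\qquad W=\hat V\circ f .$$

**Two models.** In the *Newtonian model*, $g=I_d$ and $\hat g=I_n$, so
$$z''=-\nabla V(z),\qquad \hat z''=-\nabla\hat V(\hat z).$$
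Unknown constant mass matrices reduce to this case by linear changes of coordinates. In the *Lagrangian model*, $\hat g$ is learned freely.

The origin, orientation and unit of length cannot be recovered, nor can the scale and zero of energy. We ask whether these are the only ambiguities.

## 4. Main theoretical results

A *differential polynomial* $P[V]$ is a polynomial in $V$ and finitely many of its partial derivatives. "Almost every" refers to Lebesgue measure unless stated otherwise. Proofs are in Apps. A and B.

### 4.1 Identifiability with continuous-time observations

#### 4.1.1 A geometric coverage condition

**Definition 4.1 (Direction coverage).** Let $\mathcal C_2$ be the set of $z$ for which $\Lambda_z$ contains two linearly independent vectors. Let $\mathcal C_{\rm sp}$ be the set of $z$ for which $\Lambda_z$ spans $\mathbb R^d$ and contains three pairwise independent vectors.

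The trajectory has *two-direction coverage* on $U\subset\mathcal R$ if every ball centered in $U$ meets $\mathcal C_2$ in a set of positive measure. *Spanning coverage* is defined in the same way with $\mathcal C_{\rm sp}$.

#### 4.1.2 Single-trajectory identifiability

In the next two theorems, $U$ is either $\mathcal R$ or a connected open set contained in $\mathcal R$.

**Theorem 4.2 (Newtonian model).** For all $d\ge2$ and $n\ge1$ there is a nonzero differential polynomial $P=P_{d,n}$, with rational coefficients, with the following property. Suppose $P[V]\ne0$ almost everywhere and the trajectory has two-direction coverage on $U$. Then every fit satisfies, on $U$,
$$f(z)=Az+b,\qquad A^\top A=\mu I_d,\qquad \hat V(f(z))=\mu V(z)+c, \tag{1}$$
for constants $A,b,c$ and $\mu\ge0$.

Thus $f$ is either constant or a similarity. A scalar variance floor therefore excludes partial collapse as well as total collapse.

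**Theorem 4.3 (Lagrangian model).** For $d\ge2$ and every analytic $g$ there is a nonzero differential polynomial $P=P_g$, with coefficients analytic on $\Omega$, with the following property. Suppose $P[V]\ne0$ almost everywhere and the trajectory has spanning coverage on $U$. Then every fit, in every latent dimension, satisfies
$$h=\mu g,\qquad W=\mu V+c\qquad\text{on }U, \tag{2}$$
for constants $c$ and $\mu\ge0$.

In either model, call $V$ *admissible* if $P[V]\ne0$ almost everywhere. This condition does not depend on the trajectory or on the fit.

**Proposition 4.4 (Admissibility is generic).** Let $k$ be at least the order of $P$.

1. For every smooth $V_0$, the potential $V_0+p$ is admissible for almost every polynomial $p$ of degree at most $k$.
2. The admissible potentials form a dense $G_\delta$ in $C^\infty(\Omega)$. So do the potentials admissible for all $n$ at once.
3. An analytic $V$ is admissible as soon as $P[V]\neq0$ at one point.

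#### 4.1.3 When coverage holds: regular and chaotic motion

Write $\partial_\omega=\omega\cdot\partial_\theta$. A motion is *quasi-periodic* if $z(t)=K(\theta_0+t\omega)$, where the entries of $\omega\in\mathbb R^d$ are rationally independent and $(K,\partial_\omega K)$ is a smooth embedding of $\mathbb T^d$.

**Theorem 4.5 (Single-trajectory sufficiency).** Let $d\ge2$.

1. Every quasi-periodic motion has two-direction coverage on all of $\mathcal R$. Hence, in the Newtonian model with admissible $V$, **every quasi-periodic motion identifies the coordinates and the potential on its whole swept region**, in the sense of (1).
2. On a compact regular energy surface, almost every motion in an ergodic component of positive Liouville measure has spanning coverage on $\mathcal R$.

Up to a null set, the components in part 2 contain all motions whose Lyapunov exponents transverse to the flow are nonzero (Pesin, 1977).

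To describe typical small oscillations we use the KAM theorem. Let $0$ be a nondegenerate minimum of $V$. Choose linear coordinates with $g(0)=I$ and $D^2V(0)=\operatorname{diag}(\nu_j^2)$. The linearized system has invariant tori
$$\mathcal T_a=\{z_j=a_j\cos\theta_j,\ v_j=-a_j\nu_j\sin\theta_j\}.$$
Call the minimum *KAM-nondegenerate* if $k\cdot\nu\neq0$ for integer vectors with $0<|k|_1\le4$, and the quartic Birkhoff normal form has an invertible Hessian in the actions. These are generic conditions on the fourth-order Taylor polynomial of $V$.

The KAM theorem for elliptic equilibria (Pöschel, 1982) then gives the following. For each $\kappa>0$ there is a compact set $\mathcal A\subset(0,\infty)^d$ such that, for small $\epsilon$, at least a fraction $1-\kappa$ of the phase-space ball of radius $\epsilon$ lies on quasi-periodic tori. After rescaling by $1/\epsilon$, each is $C^2$-close to some $\mathcal T_a$ with $a\in\mathcal A$, with distance tending uniformly to zero. We call these the *small KAM tori*.

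**Corollary 4.6 (Typical small oscillations).** Let $V$ be admissible with a KAM-nondegenerate minimum, and fix $\varrho\in(0,1)$. Draw the initial state uniformly from the ball of radius $\epsilon$. With probability tending to one as $\epsilon\to0$:

1. in the Newtonian model with $d\ge2$, every fit satisfies (1) on $\mathcal R$;
2. in the Lagrangian model with $d\ge3$, every fit satisfies (2) on the box $\{|z_j|<\varrho\,\epsilon a_j\}$.

#### 4.1.4 When identification fails

Genericity cannot be dropped, and both dimension thresholds in Cor. 4.6 are sharp.

**Theorem 4.7 (Single-trajectory insufficiency).**

1. In the Newtonian model, let $V(z)=\sum_jV_j(z_j)$ on $\mathbb R^d$. For every motion and all diffeomorphisms $f_j$ of $\mathbb R$, the map $f(z)=(f_j(z_j))_j$ belongs to a fit.
2. In the Lagrangian model with $d=2$, take any small KAM torus with $\epsilon$ sufficiently small. There is a family of fits violating (2), with $f$ the identity, that depends on a free function of one variable. The violation occurs in every neighbourhood of the equilibrium.

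Part 1 includes every scalar system and, after a rotation, every linear system. Identification in Thm. 4.5 therefore depends on nonlinear coupling between the modes.

#### 4.1.5 Multi-trajectory identifiability

**Theorem 4.8 (Pooling clips).** For connected open $U$, Thms. 4.2 and 4.3 also hold for finitely many motions sharing one fit, with $\Lambda$ the union of their closures. The energies may differ.

For example, when $d=2$, two sufficiently small KAM tori with fixed non-proportional amplitude vectors give four directions near the equilibrium. For admissible $V$, the second clip thus removes the ambiguity of Thm. 4.7(2) there.

### 4.2 Finite-sample convergence with discrete-time observations

Consider the Newtonian model with $\Omega=\mathbb R^d$ and $n\ge d\ge2$. Let $V$ be analytic and admissible. Fix an analytic quasi-periodic torus $K$ with swept region $\mathcal R$. Assume its frequency is Diophantine: $|k\cdot\omega|\ge c_0|k|^{-s_0}$ for nonzero $k\in\mathbb Z^d$, with $c_0,s_0>0$.

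The filmed motion starts on this torus and satisfies
$$z''=-\nabla V(z)+F(t),\qquad |F(t)|\le\gamma,$$
where the continuous term $F$ represents unknown damping or forcing. The latents are $\hat z_k=f(z(k\Delta t))+\epsilon_k$ for $k=0,\dots,T$. The errors $\epsilon_k$ are arbitrary, with empirical mean square $\sigma^2$. Put $L=T\Delta t$ and
$$\mathcal L_{\rm ODE}=\frac1{T-1}\sum_{k=1}^{T-1}\Big|\frac{\hat z_{k+1}-2\hat z_k+\hat z_{k-1}}{\Delta t^2}+\nabla\hat V(\hat z_k)\Big|^2,$$
$$\mathcal E=\mathcal L_{\rm ODE}+\Delta t+\frac1L+\frac{\sigma^2}{\Delta t^4}+\gamma L^4 .$$

**Theorem 4.9 (Finite-clip error).** There are $q\in\mathbb N$ and $\alpha>0$, depending only on $V$, $n$ and the torus, with the following property. For each $B$ there is a constant $C$ such that, whenever the derivatives of $f$ and $\hat V$ of orders $1,\dots,q$ are bounded by $B$,
$$\sup_{z\in\mathcal R}\Big(|f(z)-Az-b|+|\hat V(f(z))-\mu V(z)-c|\Big)\le C\mathcal E^\alpha \tag{3}$$
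for some $A,b,c,\mu$ with $A^\top A=\mu I$. If the total empirical variance of the latents is at least $\tau^2$, then $\mu\ge\tau^2/C$ for all sufficiently small $\mathcal E$.

The bound is uniform over $f$ and $\hat V$, so it applies to a pair trained on the same clip. The bound of Wang et al. (2026a) retains the encoder mismatch as an additive term, whereas (3) controls it.

## 5. Conclusion

For generic Newtonian systems with at least two degrees of freedom, one quasi-periodic trajectory determines both the coordinates and the potential. It requires no damping, forcing or chaos. For small oscillations, one further degree of freedom determines an unknown mass matrix as well.

The results have three main limits. First, we prove that $P$ exists but do not compute it or bound its order. We therefore cannot certify a particular low-degree potential, and $\alpha$ is not explicit. Second, we do not show that almost every trajectory at every energy has coverage. Third, smooth state consistency remains an assumption about the video.

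## Appendix A. An algebraic identity

### A.1 Statement

Write $\partial=(\partial_1,\dots,\partial_d)$. For a symmetric matrix field $h$, a function $W$ and a vector field $X$, define
$$\mathsf{EL}_{h,W}(X)=(X\cdot\partial)(hX)-\tfrac12(\partial h)(X,X)+\partial W,\qquad \mathsf e_{h,W}(X)=\tfrac12h(X,X)+W.$$
The first expression vanishes exactly when the integral curves of $X$ satisfy the Euler–Lagrange equations of $(h,W)$. The second is the energy. Regarding $hX$ as a one-form, direct expansion gives
$$\mathsf{EL}_{h,W}(X)=\iota_X\,\mathrm d(hX)+\partial\,\mathsf e_{h,W}(X). \tag{4}$$

Consider the following system, for $i=1,\dots,r$:
$$\mathsf{EL}_{g,V}(X_i)=\mathsf{EL}_{h,W}(X_i)=0,\qquad \partial\,\mathsf e_{g,V}(X_i)=\partial\,\mathsf e_{h,W}(X_i)=0. \tag{5}$$

**Lagrangian case.** Take $r=\max(3,d)$. The unknowns are $V,W,h,X_i$. The coefficient ring $\mathcal O$ is the integral domain of analytic functions on $\Omega$. Put
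$$G=\det(X_1,\dots,X_d)\prod_{i<j}|X_i\wedge X_j|^2.$$

**Newtonian case.** Take $r=2$ and $\mathcal O=\mathbb Q$. The unknowns are $V,W,f,X_i$, with $g=I$ and $h=Df^\top Df$. Put $H=D^2f$ and $G=|X_1\wedge X_2|^2$, and add the equation
$$H(X_1,X_1)=H(X_2,X_2). \tag{6}$$

In both cases set $\mu=\frac1d\operatorname{tr}(g^{-1}h)$ and define the *defect*
$$\Theta=|h-\mu g|^2+|\partial\mu|^2+|\partial W-\mu\,\partial V|^2+|H|^2,$$
omitting the last term in the Lagrangian case. Here $|\cdot|^2$ is the sum of the squares of the entries. The defect does not involve the $X_i$.

**Proposition A.1.** There are a nonzero differential polynomial $P[V]$ over $\mathcal O$ and an integer $m\ge1$ such that
$$P[V]\,(G\Theta)^m=\sum_jc_jR_j. \tag{7}$$
The sum is finite. Each $c_j$ is a differential polynomial in the unknowns, and each $R_j$ is a partial derivative, possibly of order zero, of the residual of an equation of the system.

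This $P$ is the polynomial in Thms. 4.2 and 4.3. Since (7) is a polynomial identity, any smooth functions may be substituted into it.

### A.2 Linearization with respect to the potential

Let $\mathbb K$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_d$. The ring $\mathbb D=\mathbb K[\partial]$ of linear differential operators has associated graded ring $\mathbb K[\xi_1,\dots,\xi_d]$. It is therefore a Noetherian domain and has a skew field of fractions $\mathbb F$.

Order and principal symbol extend multiplicatively to $\mathbb F$. The order of $Q^{-1}R$ is the difference of the orders, and its symbol is the quotient of the symbols. If $F\in\mathbb F$ has order at most $s$, write $[F]_s\in\mathbb K(\xi)$ for its symbol of degree $s$. This is additive in $F$, and it vanishes exactly when the order is less than $s$. For arrays, we take symbols entrywise and the maximum order over entries.

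**Lemma A.2.** Let $\Bbbk\subset\mathbb K$ be a differential subfield. Suppose $V\in\mathbb K$ and all its derivatives are algebraically independent over $\Bbbk$. Then there is an additive map $\delta:\mathbb K\to\mathbb F$ with
$$\delta(ab)=a\,\delta b+b\,\delta a,\qquad\delta(\partial_ja)=\partial_j\cdot\delta a,\qquad\delta|_\Bbbk=0,\qquad\delta V=1.$$

*Proof.* The module $M$ of Kähler differentials of $\mathbb K/\Bbbk$ is a left $\mathbb D$-module with $\partial_j\,\mathrm da=\mathrm d(\partial_ja)$ (Johnson, 1969). In characteristic zero, algebraically independent elements have linearly independent differentials. So no nonzero operator annihilates $\mathrm dV$.

Hence $1\otimes\mathrm dV\ne0$ in the left $\mathbb F$-vector space $\mathbb F\otimes_{\mathbb D}M$. Choose an $\mathbb F$-linear functional $\ell$ taking this vector to $1$, and set $\delta a=\ell(1\otimes\mathrm da)$. ∎

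### A.3 Proof of Proposition A.1

**Step 1 (reduction to a field).** Suppose no identity (7) exists. Then the differential ideal generated by the system misses the multiplicative set
$$\{P[V](G\Theta)^m:P\ne0,\ m\ge0\}.$$
In a differential ring containing $\mathbb Q$, a differential ideal that is maximal among those missing a multiplicative set is prime (Kolchin, 1973). Enlarge our ideal to such a prime, and let $\mathbb K$ be the fraction field of the quotient.

In $\mathbb K$ the system holds and $G\Theta\ne0$. Moreover, $V$ and its derivatives are algebraically independent over $\Bbbk=\operatorname{Frac}\mathcal O$. Take $\delta$ from Lemma A.2. We will show that $\Theta=0$, a contradiction.

Put $x_i=\xi\cdot X_i$. Since $G\ne0$, these linear forms are pairwise independent.

**Step 2 (the velocity fields).** Suppose $\delta h$, $\delta W$ and $\delta X_i$ have order at most $s$. Put $\eta=[\delta h]_s$ and $w=[\delta W]_s$. Apply $\delta$ to (5) and take symbols of degree $s+1$. This gives
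$$x_i\big(\eta X_i+h[\delta X_i]_s\big)+\big(w-\tfrac12\eta(X_i,X_i)\big)\xi=0, \tag{8}$$
$$\tfrac12\eta(X_i,X_i)+h\big(X_i,[\delta X_i]_s\big)+w=0. \tag{9}$$

The same computation applies to $(g,V)$, where $\delta g=0$ and $\delta V=1$. If $\delta X_i$ had order $s>0$, then (8) for $(g,V)$ would give $x_i\,g[\delta X_i]_s=0$, which is impossible. So we may take $s=0$, and we obtain
$$[\delta X_i]_0=-g^{-1}\xi/x_i. \tag{10}$$

Return to $(h,W)$ and let $s=\max(0,\operatorname{ord}\delta h,\operatorname{ord}\delta W)$. Put $\chi=hg^{-1}\xi$ if $s=0$, and $\chi=0$ if $s>0$. In both cases $h[\delta X_i]_s=-\chi/x_i$. With $\rho_i=(\chi\cdot X_i)/x_i$, equations (8) and (9) combine to give
$$x_i\,\eta X_i=\chi+(\rho_i-2w)\,\xi. \tag{11}$$

**Step 3 ($h$ is a multiple of $g$).** We claim that $s=0$ and that $\chi$ is a multiple of $\xi$.

*Lagrangian case.* Pair (11) with $X_j$:
$$x_i\,\eta(X_i,X_j)=x_j(\rho_i+\rho_j-2w).$$
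Symmetry of $\eta$ gives $(x_i^2-x_j^2)(\rho_i+\rho_j-2w)=0$. Hence $\rho_i+\rho_j=2w$ for all $i\ne j$. Since $r\ge3$, every $\rho_i$ equals $w$. The $X_i$ span, so $\chi=w\xi$.

If $s>0$, then $\chi=0$ and so $w=0$. Equation (11) then gives $\eta X_i=0$ for all $i$, so $\eta=0$. This contradicts the definition of $s$.

*Newtonian case.* Write $X,Y,x,y$ for $X_1,X_2,x_1,x_2$. Applying $\delta$ to (6) gives
$$\sum_{j,k}(X^jX^k-Y^jY^k)\,\partial_j\partial_k\cdot\delta f=2H(Y,\delta Y)-2H(X,\delta X).$$
The operator on the left has symbol $x^2-y^2\ne0$. So $\delta f$ has order at most $-2$, and (10) gives
$$\varphi:=[\delta f]_{-2}=\frac{2H(J,\xi)}{xy(x^2-y^2)},\qquad J:=yX-xY. \tag{12}$$
It follows that $\delta h$ has order at most $-1$. The equation $\partial\,\mathsf e_{h,W}(X)=0$ implies $\delta\,\mathsf e_{h,W}(X)=0$, so $\delta W$ has order at most $0$. Thus $s=0$ and $\eta=0$, and (11) proves the claim.

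In both cases, the vector of indeterminates $\xi$ is an eigenvector of $hg^{-1}$, a matrix over $\mathbb K$. That matrix is therefore scalar, so $h=\mu g$.

**Step 4 (the multiple is constant).** By (4) and (5),
$$\iota_{X_i}\mathrm d(gX_i)=\iota_{X_i}\mathrm d(\mu gX_i)=0.$$
Hence
$$g(X_i,X_i)\,\partial\mu=(X_i\cdot\partial\mu)\,gX_i .$$
Here $g(X_i,X_i)\ne0$, because its gradient is $-2\partial V\neq0$. So $\partial\mu$ is a multiple of both $gX_1$ and $gX_2$, and it vanishes. The energy equations then give $\partial W=\mu\,\partial V$. This proves $\Theta=0$ in the Lagrangian case.

**Step 5 (the embedding does not bend).** In the Newtonian case it remains to show that $|H|^2=0$. Subscripts on $f$ denote derivatives.

The products $f_i\cdot f_j$ have zero derivatives. Differentiating and permuting indices gives $f_{ij}\cdot f_k=0$. Therefore
$$S_{ijkl}:=f_{ij}\cdot f_{kl}=-f_{ijl}\cdot f_k$$
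is a totally symmetric tensor. Put $\beta=\varphi\cdot H$. By (12), $\beta$ equals $S(J,\xi,\cdot,\cdot)$ times a nonzero scalar. Also
$$[\delta S]_0=\xi\otimes\xi\otimes\beta+\beta\otimes\xi\otimes\xi, \tag{13}$$
and this tensor must be totally symmetric too.

We use one elementary fact three times:

$(*)$ If $a,b$ are independent linear forms, $l,l'$ are linear forms, and $a^kl=b^kl'$ with $k\ge2$, then $l=l'=0$.

Note that $\xi\cdot J=0$. Take $u,e\in\mathbb K(\xi)^d$ with $\xi\cdot u=0$ and $\xi\cdot e\ne0$. Evaluating (13) on $(e,e,J,u)$ and on $(e,J,e,u)$ gives $\beta(J,u)=0$. So $S(J,J,\xi,\cdot)$ is a multiple of $\xi$.

Put $X_\pm=X\pm Y$ and $x_\pm=x\pm y$. Then $2J=x_+X_--x_-X_+$. By (6), $S(X_+,X_-,\cdot,\cdot)=0$. Hence, for some $\lambda\in\mathbb K(\xi)$,
$$x_+^2\,S(X_-,X_-,\xi,\cdot)+x_-^2\,S(X_+,X_+,\xi,\cdot)=\lambda\xi. \tag{14}$$
Pairing with $X_+$ and with $X_-$ gives
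$$x_-^3\,S(X_+,X_+,X_+,\xi)=\lambda x_+x_-=x_+^3\,S(X_-,X_-,X_-,\xi).$$
By $(*)$, $\lambda=0$. Applying $(*)$ to the entries of (14) gives $S(X_\pm,X_\pm,\cdot,\cdot)=0$. Consequently
$$S(X,X,\cdot,\cdot)=S(Y,Y,\cdot,\cdot)=0,$$
and so $\beta(X,X)=\beta(Y,Y)=0$.

Apply $\delta$ to the last display and use (10) and (13):
$$x^3\beta=2S(X,\xi,\cdot,\cdot),\qquad y^3\beta=2S(Y,\xi,\cdot,\cdot).$$
Eliminating $\beta$ and using $(*)$ gives $S(X,\cdot,\cdot,\cdot)=0$, and hence $\beta=0$. Finally, apply $\delta$ to $S(X,\cdot,\cdot,\cdot)=0$. By (10) and (13), $S(\xi,\cdot,\cdot,\cdot)=0$.

Thus $S=0$ and $|H|^2=\sum_{i,j}S_{ijij}=0$. So $\Theta=0$. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorems 4.2, 4.3 and 4.8

The set $\Lambda$ need not be a manifold. The next lemma supplies the smooth vector fields needed in (7). A function is *flat* at a point if it and all its derivatives vanish there.

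**Lemma B.1.** Let $Q_1,\dots,Q_N$ be smooth functions on $\Omega\times\mathbb R^d$ that vanish on $\Lambda$. For almost every $z_0$ and every nonzero $v_0\in\Lambda_{z_0}$, there is a smooth vector field $X$ near $z_0$ such that:

- $X(z_0)=v_0$;
- the integral curves of $X$ are motions;
- each $Q_j(z,X(z))$ is flat at $z_0$.

*Proof.* Let $\Xi$ be the vector field of the true dynamics on phase space, with flow $\Phi_t$. All the functions $\Xi^kQ_j$ vanish on $\Lambda$, by forward invariance. Let $\mathcal B$ be the countable ring generated by these functions and all their partial derivatives.

For a tuple $b=(b_1,\dots,b_l)$ from $\mathcal B$, with $l\ge0$, let $N_b$ be the manifold on which $b=0$ and $Db$ has rank $l$. There are countably many such manifolds. By Sard's theorem, almost every $z_0$ is a regular value of every $\pi|_{N_b}$. Fix such a $z_0$, put $p=(z_0,v_0)$, and choose $N_b\ni p$ with $l$ maximal.

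We claim that every $c\in\mathcal B$ with $c(p)=0$ restricts to a function on $N_b$ that is flat at $p$. Choose an $l\times l$ minor $\Delta$ of $Db$ with $\Delta(p)\ne0$. The remaining coordinates form a chart on $N_b$. In this chart, each first derivative of $c|_{N_b}$ equals $\pm c'/\Delta$, where $c'\in\mathcal B$ is a minor of $D(b,c)$ of size $l+1$. Maximality of $l$ gives $c'(p)=0$. So if all such $c$ vanish to order $k$ on $N_b$ at $p$, they vanish to order $k+1$. The claim follows by induction.

Let $s$ be a local section of $\pi|_{N_b}$ through $p$. Let $y$ range over a hyperplane through $z_0$ transverse to $v_0$. The map $(t,y)\mapsto\pi\Phi_t(s(y))$ is a local diffeomorphism. Hence the points $\Phi_t(s(y))$ form the graph of a vector field $X$ whose integral curves are motions. Finally,
$$\partial_t^k\,Q_j(\Phi_t(s(y)))\big|_{t=0}=(\Xi^kQ_j)(s(y))$$
is flat at $y=z_0$ for every $k$, by the claim. ∎

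We now prove the theorems.

**Step 1 (functions vanishing on $\Lambda$).** By the chain rule, the Euler–Lagrange expression of $(h,W)$ along a curve is $Df^\top$ times that of $(\hat g,\hat V)$ along its image. It therefore vanishes along $z(t)$. After substituting the true acceleration, it is a smooth function of $(z,v)$ that vanishes on $\Lambda$.

The true energy and the latent energy, each minus its constant value on the trajectory, also vanish on $\Lambda$. In the Newtonian model, so does
$$H(v,v)-Df\,\nabla V+\nabla\hat V(f). \tag{15}$$

**Step 2 (the defect vanishes).** Apply Lemma B.1 to these functions. If there are several clips, apply it to each one.

At almost every point $z_0$ of $\mathcal C_2$, or of $\mathcal C_{\rm sp}$ in the Lagrangian model, we obtain fields $X_1,\dots,X_r$ with $G(z_0)\ne0$. All residuals of (5) are flat at $z_0$. In the Newtonian model the residual of (6) is flat too, because it is the difference of (15) at $X_1$ and at $X_2$.

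By (7) and admissibility, $\Theta(z_0)=0$ for almost every such $z_0$. Coverage and continuity give $\Theta=0$ on $U$.

**Step 3 (integration).** On $U$ we have $h=\mu g$, $\partial\mu=0$ and $\partial W=\mu\,\partial V$. In the Newtonian model we also have $D^2f=0$. If $U$ is open and connected, integration gives (1) and (2). If $U=\mathcal R$, integrate along the curve $z(t)$, which is dense in $\mathcal R$. ∎

### B.2 Proof of Proposition 4.4

At almost every $z$, some coefficient of $P$ is nonzero. The derivatives of $V_0+p$ at $z$ up to order $k$ can be prescribed freely through $p$. So $P[V_0+p](z)$ is a nonzero polynomial in the coefficients of $p$. Fubini's theorem gives part 1, and hence density.

For a compact set $Z\subset\Omega$ and an integer $j\ge1$, the condition
$$\operatorname{vol}\{z\in Z:P[V](z)=0\}<1/j$$
is open in $V$. Indeed, it implies the same bound for $\{z\in Z:|P[V]|\le\kappa\}$ for some $\kappa>0$. Taking countable intersections gives part 2.

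Part 3 holds because the zero set of a nonzero analytic function is null. ∎

### B.3 Proof of Theorem 4.5 and Corollary 4.6

**Step 1 (the torus is Lagrangian).** This step is Herman's (1989) argument. Let $p=g(K)\,\partial_\omega K$. The two-form $\sum_j\mathrm dp_j\wedge\mathrm dK_j$ on $\mathbb T^d$ is invariant under the dense group of translations $t\omega$. So its coefficients are constant. It is also exact, so it vanishes.

**Step 2 (regular points of $K$ are dense).** Fix $\theta$, and put $Y(t)=DK(\theta+t\omega)$ and $Z=Dp(\theta)$. By Step 1, $Y(0)^\top Z$ is symmetric.

For nonzero $u\in\ker Y(0)$ we have $Zu=g\,Y'(0)u$. This is nonzero because the torus is embedded. By symmetry, $Y'(0)u$ is $g$-orthogonal to the image of $Y(0)$. Hence
$$\det Y(t)=ct^k+O(t^{k+1}),\qquad k=\dim\ker Y(0),\quad c\ne0.$$
So regular points are dense. It follows that every ball centered in $\mathcal R$ contains a nonempty open subset of $\mathbb R^d$ lying in $\mathcal R$. By Sard's theorem, it now suffices to show that every regular value $z\in\mathcal R$ belongs to $\mathcal C_2$.

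**Step 3 (parity).** For a proper smooth map between manifolds of equal dimension with connected target, the number of preimages of a regular value is constant modulo two. If the map is not onto, this number is even. In particular, $\Lambda_z$ has at least two elements.

All elements of $\Lambda_z$ have the same $g$-length. So two distinct elements are independent unless they are opposite. Let $\Lambda^-=\{(z,-v):(z,v)\in\Lambda\}$. If $\Lambda\cap\Lambda^-=\emptyset$, we are done.

Otherwise $\Lambda=\Lambda^-$, because every orbit in either torus is dense in it. Velocity reversal then induces a continuous map $R$ of $\mathbb T^d$ with
$$K\circ R=K,\qquad R(\theta+t\omega)=R(\theta)-t\omega.$$
By density, $R(\theta)=\theta_*-\theta$ for some $\theta_*$. This map has finitely many fixed points, all critical for $K$. Let $E$ be their image under $K$.

Since $d\ge2$, the set $\mathbb R^d\setminus E$ is connected. The induced map
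$$\big(\mathbb T^d\setminus K^{-1}(E)\big)/R\longrightarrow\mathbb R^d\setminus E$$
is a proper map of manifolds and is not onto. So $\Lambda_z$ consists of a positive even number of pairs $\pm v$. This proves part 1.

**Step 4 (components of positive measure).** By the ergodic theorem, for almost every motion in the component, $\Lambda$ is the support of Liouville measure restricted to that component. So the part of $\Lambda$ above any ball centered in $\mathcal R$ has positive measure.

The set $\{v=0\}$ is null. By Fubini's theorem, for a positive-measure set of $z$ in the ball, $\Lambda_z$ has positive measure in its energy ellipsoid. Such a set lies in no finite union of hyperplanes, so $z\in\mathcal C_{\rm sp}$. This proves part 2.

**Step 5 (the corollary).** Its first part follows from the KAM theorem and part 1.

For the second part, consider the closed box $\{|z_j|\le\varrho a_j\}$. Above it, $\mathcal T_a$ consists of the $2^d$ graphs
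$$v_j=\pm\nu_j(a_j^2-z_j^2)^{1/2}.$$
These velocities span $\mathbb R^d$. The graphs and the spanning property persist under $C^1$-small perturbations. For $d\ge3$ this gives spanning coverage, and Thm. 4.3 applies. ∎

### B.4 Proof of Theorem 4.7

**Part 1.** Each energy $E_j=\frac12(z_j')^2+V_j(z_j)$ is conserved. Define
$$\hat V_j(f_j(u))=f_j'(u)^2\,\big(V_j(u)-E_j\big).$$
Then
$$\hat z_j''=2f_j''\,(E_j-V_j)-f_j'V_j'=-\hat V_j'(\hat z_j).$$
So $\hat V=\sum_j\hat V_j$ gives a fit.

**Part 2, Step 1 (two sheets).** Work in rescaled coordinates, where $g=I+o(1)$. The torus $\mathcal T_a$ meets $\{v=0\}$ transversally. So $\Lambda$ also meets $\{v=0\}$, and hence $\Lambda=\Lambda^-$.

Above the strip $|z_1|<a_1/2$, the part of $\Lambda$ with $v_1>0$ is a cylinder with coordinates $(z_1,\theta_2)$. On it, $z_2$ is $C^2$-close to $a_2\cos\theta_2$. For each $z_1$, this function of $\theta_2$ has exactly two critical points, both nondegenerate.

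The cylinder therefore covers the simply connected region $\mathcal R'=\mathcal R\cap\{|z_1|<a_1/2\}$ twice, with folds along the top and bottom edges. Call the two sheets $X_1,X_2$. All velocities above $\mathcal R'$ are of the form $\pm X_i$.

By Step 1 of App. B.3, the forms $gX_i$ are closed. The sum $X_+=X_1+X_2$ is even in a Morse coordinate at each fold, so it is smooth up to the edges (Whitney, 1943). Hence $gX_+=\mathrm du$ for a smooth function $u$ on $\mathcal R'$ with $u(0)=0$. Uniformly on $\mathcal R'$,
$$\mathrm du=2\nu_1(a_1^2-z_1^2)^{1/2}\,\mathrm dz_1+o(1).$$
So $X_+\ne0$, and there is an open interval $I\ni0$ with $u^{-1}(I)\subset\{|z_1|<a_1/4\}$.

**Part 2, Step 2 (the alternative laws).** For any $\phi\in C_c^\infty(I)$ with $\phi\ge0$ and $\phi(0)>0$, put
$$h=g+\phi(u)\,\frac{\mathrm du\otimes\mathrm du}{g(X_+,X_+)},\qquad W=V-\tfrac18\phi(u)\,g(X_+,X_+).$$
Extend the corrections smoothly across the folds with a cutoff, and by zero outside the strip.

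The two sheets have equal speed, so $g(X_+,X_i)=\frac12g(X_+,X_+)$. It follows that
$$hX_i=gX_i+\tfrac12\phi(u)\,\mathrm du\ \text{ is closed},\qquad \mathsf e_{h,W}(X_i)=\mathsf e_{g,V}(X_i)\ \text{ is constant}.$$
By (4), $\mathsf{EL}_{h,W}(\pm X_i)=0$. By continuity at the folds, $z(t)$ is a motion of $(h,W)$. But $h-g$ has rank one at the origin, so $h$ is not a multiple of $g$ there. ∎

### B.5 Proof of Theorem 4.9

Constants may depend on $V$, $n$, $B$ and the torus. We may assume that $\mathcal E$ is small, since otherwise (3) holds with $A=0$. After translating the latent space and subtracting a constant from $\hat V$, the values of $f$ and $W$ on $\mathcal R$ are also uniformly bounded.

**Step 1 (the motion stays near the torus).** We use the standard triangular form of the linearized flow (de la Llave et al., 2005). The torus is Lagrangian, so its invariant tangent frame extends to a continuous symplectic frame. In this frame the linearized flow is
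$$\begin{pmatrix}I&N_t\\0&I\end{pmatrix}.$$
The blocks $N_t$ add under composition, so the norm is $O(1+t)$.

Let $u(t)$ be the phase-space distance between the filmed motion and the unperturbed motion with the same initial state. While $u\le1$, Duhamel's formula gives
$$u(t)\le C\int_0^t(1+t-s)\big(\gamma+u(s)^2\big)\,ds.$$
As long as $u\le\sqrt\gamma$ and $t\le L$, the right side is at most $C\gamma L^2\le C\sqrt{\gamma\mathcal E}$. Since $\mathcal E$ is small, continuity gives $u\le\sqrt\gamma$ on $[0,L]$.

**Step 2 (the residuals are small on the torus).** Put $\psi=f\circ K$ and
$$Q=\partial_\omega^2\psi+\nabla\hat V(\psi),\qquad e=\tfrac12|\partial_\omega\psi|^2+\hat V(\psi).$$
Then $\partial_\omega e=\partial_\omega\psi\cdot Q$.

A centered second difference is a weighted average of the second derivative. So the $k$th residual in $\mathcal L_{\rm ODE}$ differs from $Q(\theta_0+k\Delta t\,\omega)$ by at most
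$$C\Big(\Delta t+\sqrt\gamma+\frac{|\epsilon_{k-1}|+|\epsilon_k|+|\epsilon_{k+1}|}{\Delta t^2}\Big).$$
The sample mean of $|Q|^2$ is therefore $O(\mathcal E)$. It differs from the time average by $O(\Delta t)$. For large $q$, Fourier expansion and the Diophantine condition show that the time average differs from the torus average by $O(1/L)$. Thus $\|Q\|_{L^2}\le C\mathcal E^{1/2}$.

For $k\ne0$, the $k$th Fourier coefficients of $Q$ and $e$ are at most $C|k|^{s_0}\mathcal E^{1/2}$. By smoothness, they are also at most $C|k|^{2-q}$. Let $\ell$ bound the number of derivatives applied to the residuals in (7), and let $\bar e$ be the mean of $e$. Taking the geometric mean of the two bounds, with $q$ large, gives
$$\|Q\|_{C^\ell}+\|e-\bar e\|_{C^{\ell+1}}\le C\mathcal E^{1/4}. \tag{16}$$

**Step 3 (the defect away from a small set).** For $0<\kappa<1$, let
$$Z_\kappa=K\big(\{|\det DK|<\kappa\}\big)\cup\{z\in\mathcal R:|P[V](z)|<\kappa\}.$$
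Take $z\in\mathcal R\setminus Z_\kappa$. At each preimage of $z$, the least singular value of $DK$ is at least $c\kappa$. By Taylor's formula, distinct preimages are at least $c\kappa$ apart. Derivatives at $z$ of the local inverses of $K$, up to any fixed order, are bounded by $C$ times a fixed power of $1/\kappa$.

Step 3 of App. B.3 gives two local sheets $X,Y$ that are independent at $z$. Since the torus is embedded, $|X-Y|\ge c\kappa$ there. Also $|X+Y|\ge c\kappa$, because either $-Y(z)\in\Lambda_z$, or $\Lambda$ and $\Lambda^-$ are a fixed distance apart. As $|X|=|Y|$,
$$G=\tfrac14|X-Y|^2\,|X+Y|^2\ge c\kappa^4.$$

On these sheets the equations for $(g,V)$ hold exactly. The remaining residuals are $Df^\top Q$, the gradient of $e$, and the difference of $Q$ between the sheets, with $Q$ and $e$ composed with the local inverses. By (7) and (16), there is a fixed $M$ such that
$$\Theta(z)\le C\kappa^{-M}\mathcal E^{1/(4m)}\qquad\text{for }z\in\mathcal R\setminus Z_\kappa. \tag{17}$$

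**Step 4 (the defect everywhere).** The functions $\det DK$ and $P[V]$ are analytic and not identically zero. By the standard sublevel estimate for analytic functions, the sets where their absolute values are below $\kappa$, in $\mathbb T^d$ and $\mathcal R$ respectively, have volume at most $C\kappa^\beta$ for some $\beta\in(0,1]$. The area formula gives $\operatorname{vol}Z_\kappa\le C\kappa^\beta$.

By the separation bound in Step 3, any point has at most $C\lambda^{-d}$ preimages with $|\det DK|\ge\lambda$. Using the area formula again,
$$\operatorname{vol}K^{-1}(Z_\kappa)\le C\lambda^\beta+C\lambda^{-d-1}\kappa^\beta.$$
With $\lambda=\kappa^{\beta/(2d+2)}$, this is at most $C\kappa^{\beta'}$ for some $\beta'>0$. So, for small $\kappa$, every point of $\mathbb T^d$ is within $C\kappa^{\beta'/d}$ of a point outside $K^{-1}(Z_\kappa)$.

The function $\Theta\circ K$ is uniformly Lipschitz. By (17),
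$$\sup_{\mathcal R}\Theta\le C\kappa^{\beta'/d}+C\kappa^{-M}\mathcal E^{1/(4m)}.$$
Choosing $\kappa$ to be a small power of $\mathcal E$ gives $\sup_{\mathcal R}\Theta\le C\mathcal E^{4\alpha}$ for some $\alpha>0$.

**Step 5 (integration).** Any two points of $\mathcal R$ are joined by a path of bounded length in $\mathcal R$, namely the image of a segment of the torus. Fix $z_0\in\mathcal R$, and put $A_0=Df(z_0)$ and $\mu=\mu(z_0)$.

Integrating along these paths shows that $f-A_0z$ and $W-\mu V$ are constant on $\mathcal R$ up to $C\mathcal E^{2\alpha}$. Also $|A_0^\top A_0-\mu I|\le C\mathcal E^{2\alpha}$. Replace each singular value of $A_0$ by $\sqrt\mu$ to obtain $A$. This changes the matrix by at most $C\mathcal E^\alpha$, which proves (3).

Finally, the empirical variance of the latents is at most $C(\mu+\mathcal E^{2\alpha}+\gamma+\sigma^2)$. If it is at least $\tau^2$ and $\mathcal E$ is sufficiently small, then $\mu\ge\tau^2/C$. ∎
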